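# Influence of one observation on the k-nearest neighbors rule for Gaussian functional data

Claude

*Autonomous unpublished manuscript*

*Influence d'une observation sur la règle des k plus proches voisins pour des données fonctionnelles gaussiennes*

**Abstract.** We ask what fraction of the population can have the same training curve among its $k$ nearest neighbors. For every Gaussian measure on every separable Banach space, the $L^q$ norm of this fraction is at most $(k/n)^{3/(q+2)}$, up to a logarithmic factor that depends on neither the measure nor the norm. The exponent is optimal for each $q>1$. In particular, the nearest neighbor graph of $n$ Gaussian curves has maximal degree at most $n^{\sqrt3-1+o(1)}$ in expectation, whatever the norm. As an application, strong consistency for Gaussian data does not require $k/\log n\to\infty$.

**Résumé.** Nous démontrons un lemme de Stone indépendant de la dimension, avec l'exposant optimal, pour toute mesure gaussienne et toute norme. Nous en déduisons la taille maximale des cellules des $k$ plus proches voisins et un résultat de consistance forte.

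**2020 Mathematics Subject Classification.** 62H30, 62R10, 60G15, 60D05.

## 1. Introduction

Let $(\mathscr F,\|\cdot\|)$ be a separable Banach space, and let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent pairs with a common law on $\mathscr F\times\{0,1\}$. Write $\mu$ for the law of $X$, $\eta(x)=\mathbb E(Y\mid X=x)$, and $B_{x,r}$ for the closed ball with center $x$ and radius $r$. For $1\le k<n$, let $\eta_n(x)$ be the average label of the $k$ nearest neighbors of $x$ among $X_1,\dots,X_n$. The $k$-NN classifier is $\mathbb 1_{\{\eta_n>1/2\}}$. It is strongly consistent when its conditional error probability $L_n$ tends almost surely to the Bayes error $L^*$.

Younso [18] studies strong consistency for functional data under the conditions
$$k\to\infty,\qquad k/n\to0 \tag{1}$$
and $k/\log n\to\infty$. He compares $\eta_n$ with an auxiliary estimator built on balls of mass at least $\sqrt{k/n}$. The key estimate [18, (20)] says that one observation moves this auxiliary estimator by at most $1/\sqrt{nk}$ in $L^1(\mu)$, regardless of dimension. Does $\eta_n$ itself satisfy a bound of this kind?

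Changing the label $Y_i$ moves $\eta_n$ by exactly $W_i/k$ in $L^1(\mu)$, where
$$W_i=\mu\{x: X_i\text{ is one of the }k\text{ nearest neighbors of }x\}.$$
So the question is whether $W_i$ is at most of order $\sqrt{k/n}$, and if not, what the right power is. We also consider the in-degree $\Delta_i$, which is the number of $j\ne i$ such that $X_i$ is one of the $k$ nearest neighbors of $X_j$ in the rest of the sample.

Some assumption on $\mu$ is needed. Let $X=TG/\sqrt d$, where $G$ is standard Gaussian in Euclidean $\mathbb R^d$ and $T$ is an independent uniform variable on $[1,2]$. As $d\to\infty$, the observation of smallest norm becomes the nearest neighbor of almost the whole population. From now on, **$\mu$ is a Gaussian measure that is not a point mass**. Nothing is assumed about its covariance or about the norm.

In finite dimension, Stone's cone argument [17], [7] shows that $W_i$ is of order $k/n$, with a constant that grows exponentially with the dimension. Kumari and Pestov [11] and Györfi, Pestov, Walk and Weiss [10] obtain analogues under finite Nagata dimension. These do not apply to infinite-dimensional Banach spaces, and [10] asks for control of the corresponding selection densities for functional predictors. Newman, Rinott and Tversky [13] and Newman and Rinott [12] found that nearest neighbor counts can degenerate when the number of independent coordinates tends to infinity. Points of large in-degree are now called hubs, see [16], [1]. We know of no earlier bound on their size that holds for all covariances and all norms.

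We prove such a bound and show that its exponent is optimal. In answer to the question above, the bound $\sqrt{k/n}$ holds in $L^4$ up to logarithms, and it fails in $L^q$ for every $q>4$.

For the application to consistency we use the almost everywhere Besicovitch condition
$$\lim_{r\to0}\frac1{\mu(B_{x,r})}\int_{B_{x,r}}\eta\,d\mu=\eta(x)\quad\text{for }\mu\text{-almost every }x. \tag{2}$$
In [4] and [18] only convergence in measure is assumed, which Pestov [14] has since shown to be insufficient in general metric spaces. No result of [18] is used below.

## 2. Main results

We begin with two lemmas on the standard Gaussian measure $\gamma$ of $\mathbb R^d$. The Euclidean norm is $|\cdot|$, but balls refer to an arbitrary norm $\|\cdot\|$. Throughout,
$$q>1,\qquad \beta=\frac3{q+2}\in(0,1),$$
and $C$ denotes constants that depend only on $q$. We write $\|\cdot\|_q$ for $L^q$ norms and $H(\nu)$ for the relative entropy of $\nu$ with respect to $\gamma$. We use the following known facts.

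**(a)** Marginals of log-concave functions are log-concave (Prékopa's theorem).

**(b)** Suppose that a probability measure $Q$ has Lebesgue density $e^{-\sigma|y|^2/2}$ times a log-concave function, with $\sigma>0$. Then $\sigma\operatorname{Var}_Qf\le\int|\nabla f|^2dQ$. Moreover, for 1-Lipschitz $f$ and $t\ge0$,
$$Q\Big(f>\int f\,dQ+t\Big)\le e^{-\sigma t^2/2}.$$
For such $f$ and any probability measure $\pi$, one also has $|\int f\,d\pi-\int f\,d\gamma|^2\le2H(\pi)$. See [2].

**(c)** If $\nu=e^g\gamma$ is a centered probability measure such that $\operatorname{Var}_\nu f\le\int|\nabla f|^2d\nu$ for all smooth $f$, then $H(\nu)\le\frac14\int|\nabla g|^2d\nu$. This is due to Fathi, Indrei and Ledoux [8, Theorem 1].

If $f$ is bounded, log-concave and not almost everywhere zero, then $\psi(x)=-\log\int f(x-z)\gamma(dz)$ is smooth and
$$0\le\nabla^2\psi\le\mathrm{Id}. \tag{3}$$
The lower bound follows from (a). The upper bound holds because $|x|^2/2-\psi(x)$ is the logarithm of a Laplace transform.

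The first lemma concerns balls of one fixed radius. Its proof differentiates in the exponents, following Gross [9]. The use of evenness to gain a factor of two is familiar from [6], and enters here through (c).

**Lemma 1.** *For every norm on $\mathbb R^d$ and every $r\in(0,\infty]$,*
$$\int\left(\int\frac{\mathbb 1_{\{\|x-z\|\le r\}}}{\gamma(B_{x,r})^{\beta}}\,\gamma(dx)\right)^q\gamma(dz)\le1.$$

**Proof.** The case $r=\infty$ is trivial. Let $V\ge0$ be smooth, even, convex and Lipschitz, and put
$$\psi(x)=-\log\int e^{-V(x-z)}\gamma(dz),\qquad F(x,z)=\psi(x)-V(x-z).$$
For $a>0$ and $0<b\le1$, define
$$G_b(z)=\frac1b\log\int e^{bF(x,z)}\gamma(dx),\qquad\Lambda(a,b)=\frac1a\log\int e^{aG_b}d\gamma.$$
Then $\Lambda(1,1)=0$. Let $\pi_z$ and $\nu$ be the probability measures proportional to $e^{bF(\cdot,z)}\gamma$ and $e^{aG_b}\gamma$. As $F$ is Lipschitz, we may differentiate under the integrals, which gives
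$$\partial_a\Lambda=\frac{H(\nu)}{a^2},\qquad\partial_b\Lambda=\frac1{b^2}\int H(\pi_z)\,\nu(dz).$$

By (3), the function $bF(x,z)-|x|^2/2$ is jointly concave. Thus $G_b$ is concave by (a), and it is even. By (b), the measure $\nu$ satisfies the hypotheses of (c), so
$$\partial_a\Lambda\le\frac14\int|\nabla G_b|^2d\nu. \tag{4}$$

Integration by parts in $x$ gives
$$b\nabla G_b(z)=\int b\nabla V(x-z)\,\pi_z(dx)=-\int\big(x-b\nabla\psi(x)\big)\,\pi_z(dx).$$
The map $x\mapsto x-b\nabla\psi(x)$ is 1-Lipschitz by (3). It is odd, so its mean under $\gamma$ is zero. Applying the last part of (b) to its scalar products with unit vectors, we obtain
$$b^2|\nabla G_b(z)|^2\le2H(\pi_z). \tag{5}$$

By (4) and (5), $2\partial_a\Lambda\le\partial_b\Lambda$. Hence $b\mapsto\Lambda(3-2b,b)$ is nondecreasing on $(0,1]$. Since $3-2\beta=q\beta$, we get $\Lambda(q\beta,\beta)\le0$, that is,
$$\int\Big(\int e^{\beta\psi(x)-\beta V(x-z)}\gamma(dx)\Big)^q\gamma(dz)\le1.$$

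Finally, take $V=j\,\operatorname{dist}(\cdot,B_{0,r})*\zeta_j$, where $\zeta_j$ is a smooth even probability density supported in $\{|x|\le1/j\}$. As $j\to\infty$, $e^{-V}\to\mathbb 1_{B_{0,r}}$ almost everywhere and $e^{-\psi(x)}\to\gamma(B_{x,r})$. Fatou's lemma completes the proof. □

The radius used by the $k$-NN rule depends on $x$, and an arbitrary norm offers no natural grid of radii. The second lemma constructs one. Put $\psi_r(x)=-\log\gamma(B_{x,r})$, with $\psi_\infty=0$. For an interval $I=[s,r]\subset(0,\infty]$, define
$$w_I(x,z)=\mathbb 1_{\{\|x-z\|\le r\}}e^{\beta\psi_s(x)},\qquad v_I(z)=\int w_I(x,z)\gamma(dx),\qquad S_I=\int v_I^q\,d\gamma.$$
These quantities increase with $I$. They are finite because $\psi_s(x)\le\psi_s(0)+|x|^2/2$. Lemma 1 says that $S_{[r,r]}\le1$.

**Lemma 2.** *Let $0<p<1$ and $\lambda=\log(e/p)$, and define $r_0$ by $\int\gamma(B_{x,r_0})\gamma(dx)=p^2$. Then $[r_0,\infty]$ is a union of at most $C\lambda^C$ closed intervals $J$ with $S_J\le C$.*

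**Proof.** Put $c=(1-\beta)/2$. With $I=[s,r]$ we associate the function $D_I=\psi_s-\psi_r\ge0$ of the variable $x$, and the probability measure
$$Q_I(dx,dz)=S_I^{-1}v_I(z)^{q-1}w_I(x,z)\,\gamma(dx)\gamma(dz).$$
By (3) and (a), $v_I$ is log-concave, and $Q_I$ satisfies the hypothesis of (b) with $\sigma=1-\beta$.

For any interval $J$, (3) gives $\nabla^2D_J\le\mathrm{Id}$. Therefore
$$0\le D_J\big(x-\nabla D_J(x)\big)\le D_J(x)-\tfrac12|\nabla D_J(x)|^2,$$
so $\sqrt{2D_J}$ is 1-Lipschitz. By (b), for all intervals $I,J$ and all $t\ge0$,
$$Q_I\Big(D_J>2\int D_J\,dQ_I+t\Big)\le e^{-ct}. \tag{6}$$
Say that $I$ *has level* $\ell$ if
$$1\le S_I\le e^\ell\qquad\text{and}\qquad\int D_I\,dQ_I\le4\ell/c.$$

*Step 1: the interval $I_0=[r_0,\infty]$ has level $C\lambda$.* Write $\psi=\psi_{r_0}=D_{I_0}$ and $f=\sqrt{2\psi}$. The choice of $r_0$ gives $\gamma(e^{-\psi}\ge p^2/2)\ge p^2/2$, and hence $\gamma(f\le2\sqrt\lambda)\ge e^{-2\lambda}$. By (b) applied to $-f$, the mean $m=\int f\,d\gamma$ is at most $4\sqrt\lambda$.

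Let $\beta'$ be the midpoint of $(\beta+c,1)$. Then $(\beta+c)f^2\le\beta'(f-m)_+^2+Cm^2$, so (b) yields
$$\int e^{(\beta+c)\psi}d\gamma\le e^{C\lambda}.$$
It follows that $S_{I_0}=(\int e^{\beta\psi}d\gamma)^q$ lies in $[1,e^{C\lambda}]$. The $x$-marginal of $Q_{I_0}$ is proportional to $e^{\beta\psi}\gamma$, so Jensen's inequality gives
$$c\int\psi\,dQ_{I_0}\le\log\int e^{c\psi}dQ_{I_0}\le C\lambda.$$

*Step 2: subdivision lowers the level.* Suppose that $I$ has level $\ell\ge24q/c$, and put $\ell'=(1-c/24)\ell$. The function $\rho\mapsto\int\psi_\rho\,dQ_I$ is continuous and monotone on $I$. We can therefore divide $I$ into at most $N=\lceil96/c\rceil$ closed intervals $J$ with $\int D_J\,dQ_I\le\ell/24$. We claim that each $J$ either satisfies $S_J<1$ or has level $\ell'$.

Fix such a $J$, let $r'$ be its right endpoint, and put $E=\{x:D_J(x)>\ell/6\}$. By (6), $Q_I(x\in E)\le e^{-c\ell/12}$. For $x\notin E$ we have $w_J\le e^{\beta\ell/6}w_{[r',r']}$. For $x\in E$ we use $w_J\le w_I$, together with
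$$\int\Big(\int_Ew_I\,\gamma(dx)\Big)^q\gamma(dz)\le\int v_I^{q-1}\int_Ew_I\,\gamma(dx)\,\gamma(dz)=S_I\,Q_I(x\in E).$$
Lemma 1 and the inequality $q\beta<3$ now give
$$S_J\le2^{q-1}\big(e^{\ell/2}+e^{(1-c/12)\ell}\big)\le2^qe^{(1-c/12)\ell}\le e^{\ell'}.$$
If $S_J\ge1$, then $Q_J\le e^\ell Q_I$ as measures. Using (6) again,
$$\int D_J\,dQ_J\le\frac\ell{12}+\int_0^\infty\min\{1,e^{\ell-ct}\}\,dt=\frac\ell{12}+\frac{\ell+1}c\le\frac{4\ell'}c.$$
This proves the claim.

*Step 3: iteration.* Start from $I_0$ and apply Step 2 repeatedly. Stop dividing an interval $J$ once $S_J<1$ or its level is below $24q/c$. All final intervals satisfy $S_J\le e^{24q/c}$. Levels decrease geometrically, so there are at most $C(1+\log\lambda)$ generations. The number of final intervals is thus at most $N^{C(1+\log\lambda)}\le C\lambda^C$. □

### 2.1. A dimension-free Stone lemma

We return to $\mathscr F$. After translating $\mu$ and restricting to its support, we may assume that it is centered and has full support. Gaussian measures are log-concave [3], so $r\mapsto\mu(B_{x,r})$ is positive and log-concave on $(0,\infty)$, hence continuous. It tends to $\mu\{x\}=0$ as $r\to0$. In particular, distance ties have probability zero. Define
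$$U(x,z)=\mu(B_{x,\|x-z\|}),\qquad h_p(z)=\mu\{x:U(x,z)\le p\}.$$
Since $U(x,X)$ is uniform on $[0,1]$, we have $\int h_p\,d\mu=p$.

**Theorem 3.** *For every Gaussian measure $\mu$ that is not a point mass, on any separable Banach space, and every $0<p\le1$,*
$$\|h_p\|_{L^q(\mu)}\le C\,p^{3/(q+2)}\log^C(e/p),$$
*where $C$ depends only on $q$.*

The classical lemma in $\mathbb R^d$ reads $h_p\le C_d\,p$. The function $h_p/p$ is the fixed-mass selection density of [10].

**Proof.** We may assume $p<1$. Suppose first that $\mu=\gamma$ on $\mathbb R^d$, with any norm. Define $\rho(x)$ by $\gamma(B_{x,\rho(x)})=p$. By Markov's inequality, $\gamma(\rho<r_0)\le p$.

If $\rho(x)\ge r_0$, then $\rho(x)$ lies in one of the intervals $J=[s,r]$ of Lemma 2. If also $U(x,z)\le p$, then $\|x-z\|\le r$ and $\gamma(B_{x,s})\le p$, so $w_J(x,z)\ge p^{-\beta}$. Hence
$$h_p\le p+p^\beta\sum_Jv_J,$$
and Minkowski's inequality proves the theorem in finite dimension.

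In infinite dimension, $\mu$ is the law of an almost surely convergent series $\sum_j\xi_je_j$, with linearly independent vectors $e_j$ and independent standard normal $\xi_j$ [3, Section 3.5]. Take three independent such series $X,Z,Z'$, with partial sums $X^d,Z^d,Z'^d$. Since $\|X-Z'\|\ne\|X-Z\|$ almost surely,
$$U_d:=\mathbb P\big(\|X^d-Z'^d\|\le\|X^d-Z^d\|\ \big|\ X,Z\big)\longrightarrow U(X,Z)\quad\text{almost surely}.$$
Since $U(X,Z)\ne p$ almost surely, it follows that $\mathbb P(U_d\le p\mid Z)\to h_p(Z)$ almost surely. The left side is the function $h_p$ for the law of $X^d$, evaluated at $Z^d$. Our constants do not depend on $d$, so bounded convergence finishes the proof. □

### 2.2. Influence of one observation

The next theorem gives the bounds for a sample and shows that their exponents cannot be improved.

**Theorem 4.**

(i) *For every $(\mathscr F,\mu)$ as in Theorem 3 and all $1\le k<n$,*
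$$\|W_1\|_q+\|\Delta_1/n\|_q\le C\,(k/n)^{3/(q+2)}\log^C(en). \tag{7}$$
*In particular, for an absolute constant $C$,*
$$\mathbb E\max_{i\le n}\Delta_i\le C\,k^{(3-\sqrt3)/2}\,n^{\sqrt3-1}\log^C(en). \tag{8}$$

(ii) *Suppose that $\log k/\log n\to\kappa\in[0,1]$, and put*
$$\theta(\kappa)=\tfrac12\big(\sqrt{3(1-\kappa)}-1\big)_+^2.$$
*With suprema taken over all such $(\mathscr F,\mu)$,*
$$\sup\|W_1\|_q=n^{-3(1-\kappa)/(q+2)+o(1)},\qquad\sup\mathbb E\max_{i\le n}W_i=n^{-\theta(\kappa)+o(1)}.$$
*The second supremum tends to $0$ if $\kappa<2/3$ and to $1$ if $\kappa>2/3$. The same statements hold with $\Delta_i/n$ in place of $W_i$.*

**Proof.** *Upper bounds.* Put $p=\min\{1,100k(\log n)/n\}$. Chernoff's inequality gives
$$\mathbb P(\mathrm{Bin}(n-1,p)<k)\le n^{-6}.$$
Let $R_i$ be the measure of the set of $x$ for which fewer than $k$ indices $j\ne i$ satisfy $U(x,X_j)\le p$. If $X_i$ is one of the $k$ nearest neighbors of $x$ and $U(x,X_i)>p$, then $x$ lies in this set. Thus
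$$W_i\le h_p(X_i)+R_i,\qquad\|R_i\|_q\le(\mathbb ER_i)^{1/q}\le n^{-6/q}. \tag{9}$$

In the same way,
$$\Delta_i\le\#\{j\ne i:U(X_j,X_i)\le p\}+R',$$
where $R'$ counts the indices $j$ for which fewer than $k$ indices $l\ne j$ satisfy $U(X_j,X_l)\le p$. Again $\|R'/n\|_q\le n^{-6/q}$. Given $X_i$, the first term has law $\mathrm{Bin}(n-1,h_p(X_i))$, so its $L^q$ norm is at most $C(n\|h_p\|_q+1)$. Theorem 3 now yields (7).

For the maxima, use $\mathbb E\max_iW_i\le n^{1/q}\|W_1\|_q$, and likewise for $\Delta_i$. The choice $q=1+\sqrt3$ gives (8). More generally, put $\tau=\sqrt{3(1-\kappa)}$. If $\tau>1$, the choice $q=2/(\tau-1)$ gives the exponent
$$\frac1q-\frac{\tau^2}{q+2}=-\frac{(\tau-1)^2}2.$$
If $\tau\le1$, the upper bound is trivial.

*Lower bounds.* We use the large-dimension limit that goes back to [13], [12]. Take $\mu=\gamma$ on Euclidean $\mathbb R^d$, and let $d\to\infty$ with $n$ and $k$ fixed. By the central limit theorem, the variables
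$$\frac{d-|X_i|^2}{\sqrt{2d}}\quad(i\le n),\qquad\frac{\langle X_i,X_j\rangle}{\sqrt d}\quad(i<j\le n)$$
converge jointly to independent standard normal variables $A_i$ and $\varepsilon_{ij}=\varepsilon_{ji}$. In the limit, the neighbors of $X_j$ are given by the $k$ largest scores $A_i+\sqrt2\,\varepsilon_{ij}$, $i\ne j$. So $(\Delta_i)$ converges in law to the resulting in-degrees $(\Delta_i^\infty)$.

Given the sample, $(\langle X,X_i\rangle/\sqrt d)_{i\le n}$ is a centered Gaussian vector whose covariance tends to the identity in probability. Hence $(W_i)$ converges in law to $(W_i^\infty)$, where $W_i^\infty$ is the conditional probability, given $A=(A_j)$, that $A_i+\sqrt2\,\varepsilon_i$ is among the $k$ largest of the scores $A_j+\sqrt2\,\varepsilon_j$. Here the $\varepsilon_j$ are new independent standard normal variables. All the $W_i$ and $\Delta_i/n$ are bounded by one, so it suffices to prove the lower bounds for the limits.

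Let $\overline\Phi$ be the standard normal tail. For $n\ge3$, define $u$ by $\overline\Phi(u/\sqrt3)=k/(n\log n)$. Then $u\to\infty$ and $u=(\tau+o(1))\sqrt{2\log n}$. Put
$$P_i=\overline\Phi\Big(\frac{u-A_i}{\sqrt2}\Big),\qquad M_i=\frac1k\sum_{j\ne i}P_j.$$
An index is selected whenever its score exceeds $u$ and fewer than $k$ other scores do. Conditional independence and Markov's inequality give
$$W_i^\infty\ge P_i(1-M_i),\qquad\mathbb E(\Delta_i^\infty\mid A)\ge(n-1)P_i(1-M_i). \tag{10}$$

We have $\mathbb E\max_iM_i\le(n/k)\mathbb EP_1=1/\log n$, and $\max_iA_i/\sqrt{2\log n}\to1$ in probability. The latter shows that $\max_iP_i=n^{-\theta(\kappa)+o_{\mathbb P}(1)}$, and that $\max_iP_i\to1$ in probability when $\tau<1$. With (10), this proves the assertions about maxima.

Finally, $P_1$ and $M_1$ are independent, and $\mathbb P(M_1\le1/2)\to1$. For $a=qu/(q+2)$,
$$\mathbb EP_1^q\ge\overline\Phi(a)\,\overline\Phi\Big(\frac{u-a}{\sqrt2}\Big)^q=\exp\Big(-(1+o(1))\frac{qu^2}{2(q+2)}\Big)=n^{-3q(1-\kappa)/(q+2)+o(1)}.$$
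The lower bounds on the $L^q$ norms follow from (10), using the conditional Jensen inequality for $\Delta_1^\infty$. □

### 2.3. Strong consistency of the classifier

Let $\mathcal E_n=\int|\eta_n-\eta|\,d\mu$.

**Theorem 5.** *There is an absolute constant $C$ such that, for every $(\mathscr F,\mu)$ as in Theorem 3, every $\eta$ and all $1\le k<n$,*
$$\mathbb E|\mathcal E_n-\mathbb E\mathcal E_n|^6\le C\,n^{-5/4}\log^C(en). \tag{11}$$
*Consequently, $\mathcal E_n-\mathbb E\mathcal E_n\to0$ almost surely for every sequence $k=k(n)$. If* (1) *and* (2) *hold, the $k$-NN classifier is strongly consistent.*

For Gaussian data, this removes the condition $k/\log n\to\infty$ of [5] and [18]. It was removed in [11] for laws without ties on spaces of sigma-finite Nagata dimension. Condition (2) cannot simply be dropped, in view of the Gaussian example of [15].

**Proof.** Replace $(X_i,Y_i)$ by an independent copy $(X_i',Y_i')$. Then $\eta_n(x)$ changes by at most $1/k$, and it changes only if $X_i$ or $X_i'$ is selected at $x$. The variable $R_i$ in (9) is unaffected. Hence $\mathcal E_n$ changes by at most
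$$\big(h_p(X_i)+h_p(X_i')+2R_i\big)/k.$$
Let $\mathscr A_i$ be the $\sigma$-field generated by the first $i$ pairs. The martingale differences $d_i=\mathbb E(\mathcal E_n\mid\mathscr A_i)-\mathbb E(\mathcal E_n\mid\mathscr A_{i-1})$ therefore satisfy
$$k|d_i|\le h_p(X_i)+p+2\,\mathbb E(R_i\mid\mathscr A_i).$$
We apply Burkholder's inequality $\|\sum d_i\|_6\le C\|(\sum d_i^2)^{1/2}\|_6$. With $m_j=\int h_p^j\,d\mu$, and since $\|R_i\|_6\le1/n\le p$, it gives
$$k^6\,\mathbb E|\mathcal E_n-\mathbb E\mathcal E_n|^6\le C\big(nm_6+n^2m_4m_2+n^3m_2^3+n^3p^6\big).$$
By Theorem 3 with $q=2,4,6$, the right side is at most
$$C\big(k^{9/4}n^{-5/4}+k^{7/2}n^{-3/2}+k^{9/2}n^{-3/2}+k^6n^{-3}\big)\log^C(en).$$
This proves (11), and the Borel–Cantelli lemma gives the almost sure convergence.

Now assume (1) and (2). We show that $\mathbb E\mathcal E_n\to0$ by the argument of [4], as corrected in [14]. Let $\rho_n(x)$ be the distance from $x$ to its $(k+1)$-th neighbor, and let $a_n(x)$ be the $\mu$-average of $\eta$ over $B_{x,\rho_n(x)}$. Given $\rho_n(x)$, the variable $k\eta_n(x)$ has law $\mathrm{Bin}(k,a_n(x))$. Thus
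$$\mathbb E|\eta_n(x)-\eta(x)|\le\frac1{2\sqrt k}+\mathbb E|a_n(x)-\eta(x)|.$$
Since $k/n\to0$, we have $\rho_n(x)\to0$ in probability. By (1) and (2), the right side tends to zero for almost every $x$, so $\mathbb E\mathcal E_n\to0$. Therefore $\mathcal E_n\to0$ almost surely. We conclude with the inequality $0\le L_n-L^*\le2\mathcal E_n$ [7, Theorem 2.2]. □

**Conclusion.** Over all Gaussian laws and all norms, the worst exponent for the influence of an observation is that of white noise in a Euclidean space of large dimension. A single curve can be a neighbor of nearly the whole population when $k\ge n^{2/3+\varepsilon}$, but with high probability no curve is when $k\le n^{2/3-\varepsilon}$. The extremal measures in Theorem 4 depend on $n$, so a fixed process may satisfy better bounds. We have not determined the optimal logarithmic factors.
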